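# On the limits of estimating the common chirp rate of many weak components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radar echo of a target with many scatterers is a multi-component chirp signal with equal chirp rates. Existing theory treats a fixed, known number of strong components. We determine how accurately the common chirp rate can be estimated from $N$ samples when the components are random, unknown in number, and possibly too weak to be seen individually. For an arbitrary profile of weak amplitudes, one explicit quantity gives the optimal mean squared error up to logarithmic factors, and a single estimator attains it without knowing the profile. For equal amplitudes there is an all-or-nothing transition: across an explicit curve, the optimal error falls from that of a blind guess to less than $N^{-2}$. A second, higher curve marks where the Cramér–Rao bound begins to give the right order. For components of bounded energy we find the exact asymptotic risk. In particular, a Newton step on the classical intensity-squared sharpness is asymptotically efficient for faint scenes.

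**Keywords:** Equal chirp rates, autofocus, minimax risk, adaptive estimation, SNR threshold, asymptotic efficiency.

## I. Introduction

We study the multi-component chirp model with equal chirp rates, in its complex form:
$$y(n)=\sum_{k=1}^{P}A_ke^{i(\alpha_kn+\beta^0n^2)}+X(n),\qquad n=1,\dots,N.\tag{1}$$
Here $A_k$ and $\alpha_k$ are the amplitude and frequency of the $k$th component, $\beta^0$ is the common chirp rate, and $X(n)$ is noise of unit variance. We call $r_k=N|A_k|^2$ the *energy* of a component. In inverse synthetic aperture radar, each component is a scatterer and $\beta^0$ is the phase error that must be removed to focus the image.

Shukla, Kundu, Mitra and Grover [1] studied least squares and two sequential estimators for the real version of (1), with $P$ known and the amplitudes fixed. Their benchmark is the Cramér–Rao bound (CRB), which for (1) is asymptotically
$$\frac{90}{N^4\sum_kr_k}.\tag{2}$$
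Their radar example has 110 scatterers. They report that standard criteria fail to select the number of components, and they leave this difficulty open.

All three of their estimators fit individual components. A component with $r_k\ll\log N$, however, lies below the highest noise peaks of the periodogram. Since every component carries the same chirp rate, one may hope to estimate it without finding or counting any of them.

The product high-order ambiguity function [2] and the integrated cubic phase function [3] do combine evidence across components. So does autofocus by maximizing image sharpness [4]–[6]. The closest work in this direction is by Schulz [7], who derived a sharpness function from the likelihood of idealized radar data and obtained intensity-squared sharpness as a limiting form. These works do not determine the optimal risk. The recent threshold analysis [8] concerns a single chirp.

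On the statistical side, the closest work is by Cai, Eldar and Li [9]. Extending Ingster [10] and Donoho and Jin [11], they found the boundary for *detecting* fewer than $\sqrt N$ separated sinusoids. Their model has no chirp rate to estimate.

This paper contributes the following:

- a lower bound for all estimators of $\beta^0$, which can exceed (2) by a power of $N$;
- one estimator that meets this bound up to logarithms, with up to $N$ components and no separation of frequencies;
- the exact asymptotic risk, and an efficient estimator, when the energies are bounded.

Section II gives the assumptions, estimators and main theorems. Section III works out the case of equal amplitudes, and Section IV concludes. The theorems are proved in the appendices.

## II. Estimation Methodology

### A. Assumptions

**Assumption 1.** The $X(n)$ are i.i.d. standard circular complex Gaussian variables, independent of the components.

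**Assumption 2.** The energies $r_k$ form a Poisson process with a nonzero intensity measure $\nu$. The frequencies $\alpha_k$ and phases $\arg A_k$ are independent marks, uniform on $[0,2\pi)$.

**Assumption 3.** The mean number of components $p=\nu(0,\infty)$ is at most $N$. The measure $\nu$ is carried by $(0,L]$, where $\log N\le L\le N$.

The profile $\nu$ is otherwise arbitrary and may change with $N$. Our bounds match up to powers of $L$, so the case of interest is when $L$ is a power of $\log N$. This covers both thresholds found in Section III.

Some restriction on the frequencies is unavoidable. If they are $\alpha,\alpha+2\pi/3,\alpha+4\pi/3$, the signal is $e^{i(\alpha n+\beta^0n^2)}$ times a sequence of period three. Since $e^{i\pi n^2/3}=(-1)^ne^{4\pi in^2/3}$, it is also a sum of at most three chirps with rate $\beta^0+\pi/3$.

Because $e^{i\pi n^2}=e^{i\pi n}$, the chirp rate is defined modulo $\pi$. Let $|\beta|_\pi$ be the distance from $\beta$ to $\pi\mathbb Z$, and put
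$$\mathcal R=\inf_{\bar\beta}\sup_{\beta^0}E|\bar\beta-\beta^0|_\pi^2 .$$
The infimum is over all estimators, including randomized ones and those that know $\nu$.

### B. Adaptive Sharpness Estimator

We use the scaled rate $t=N^2\beta$ and measure distances in $t$ modulo $\pi N^2$. The sharpness associated with a function $g$ is
$$T[g](t)=\frac N{2\pi}\int_0^{2\pi}g\Big(\frac1N\Big|\sum_{n=1}^Ny(n)e^{-i(\alpha n+tn^2/N^2)}\Big|^2\Big)d\alpha .$$
Let $\mathcal T=\{\pi l/N:0\le l<N^3\}$ and $j_{\max}=\lceil\log N\rceil$. Let $m_0=2d+3$, where $d$ is the absolute constant of Lemma 1.

- **Step 1.** For $j=0,\dots,j_{\max}$, compute on $\mathcal T$
$$T_j=T[(x-j)_+^{m_0}],\qquad \Theta_j=T\big[(\sqrt{x+3}-\sqrt j)_+^2\big]^{1/2}.$$
- **Step 2.** Estimate the noise scale of $T_j$ by $\hat U_j=1+\max_{\mathcal T}\Theta_j$.
- **Step 3.** Set $\hat\beta=\hat t/N^2$, where $\hat t\in\mathcal T$ minimizes
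$$\Gamma(t)=\max_j\max_{s\in\mathcal T,\,s\ne t}\frac{T_j(s)-T_j(t)}{\hat U_j\min(1,|s-t|)}.$$

Step 3 selects the rate that is least convincingly beaten by another rate, following the idea of estimation by pairwise tests [12]. The procedure uses none of $P$, $\nu$ and $L$.

### C. One-Step Estimator

Let $\Lambda_m$ be $(-1)^m$ times the Laguerre polynomial of degree $m$, and let $F_m=T[\Lambda_m]$. Define
$$b_m=N^{-2m-3}\sum\omega^2,\qquad \omega=\sum_{l=1}^m(n_l^2-n_l'^2),\tag{3}$$
where the outer sum is over the solutions of $n_1+\dots+n_m=n_1'+\dots+n_m'$ in $\{1,\dots,N\}$. For a fixed $D\ge2$, set $\tilde\beta_D=\tilde t/N^2$, where
$$\tilde t=\hat t-\frac{\sum_{m=2}^DF_m''(\hat t)F_m'(\hat t)/b_m}{\sum_{m=2}^DF_m''(\hat t)^2/b_m},$$
with $0/0=0$. This estimator also does not use $\nu$. For $D=2$ it is one Newton step on the intensity-squared sharpness $T[x^2]$.

### D. Main Theorems

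Write $\mu_m=\int r^m\nu(dr)$. For $s\ge0$, let
$$M(s)=\int r^2e^{-(s-\sqrt r)_+^2}\nu(dr),\qquad B(s)=\frac{M(s)}{Ne^{-s^2}}.$$
Roughly, $M(s)$ is a weighted count of the components that lift the periodogram above $s^2$, while $Ne^{-s^2}$ counts the noise ordinates above that level. The risk is governed by
$$\mathcal I=\sup_{s\ge0}M(s)\min\{1,B(s)\},\qquad \mathcal J_D=\frac1N\sum_{m=2}^Db_m\Big(\frac{\mu_m}{m!}\Big)^2.$$
Assumptions 1–3 hold throughout, and $N$ is large.

**Theorem 1.** *For an absolute constant $C$,*
$$\mathcal R\ge\frac1{N^4\min\{CL\,\mathcal I,\ \mathcal J_\infty\}+16}.$$
*If $L\mathcal I\to0$, then $\mathcal R\to\pi^2/12$, the risk of a uniform random guess.*

*Proof.* See Appendix A.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $\nu$ with $\mathcal I\ge L^{C_0}$,*
$$\sup_{\beta^0}E|\hat\beta-\beta^0|_\pi^2\le\frac{L^{C_0}}{N^4\mathcal I}.$$

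*Proof.* See Appendix B.

**Theorem 3.** *Suppose that the energies are bounded by a constant $r_0$, that $\mu_1=o(N)$, and that $\mu_2^2/N$ grows faster than every power of $\log N$. For each fixed $D\ge2$,*
$$N^2\sqrt{\mathcal J_D}\,(\tilde\beta_D-\beta^0)\xrightarrow{d}\mathcal N(0,1),$$
*with the difference taken modulo $\pi$. The second moments converge uniformly in $\beta^0$. Moreover, $\mathcal J_D/\mathcal J_\infty\to1$ as $D\to\infty$, uniformly in $N$, and*
$$\mathcal R\sim\frac1{N^4\mathcal J_\infty}.$$
*If the energies also tend to zero uniformly, then $\tilde\beta_2$ is asymptotically efficient and*
$$\mathcal R\sim\frac{315}{N^3\mu_2^2}.$$

*Proof.* See Appendix C.

**Remark.** Formula (2) is inversely proportional to the number of components, whereas the risk in Theorem 3 is inversely proportional to its square. In the regime of Theorem 3, ignorance of the profile costs nothing to first order as $D$ grows.

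## III. Components of Equal Amplitude

**Corollary.** *Let $p=N^\gamma$ with $0<\gamma<1$, and let all components have energy $r$. If $r=\rho\log N$ with $\rho>0$, put*
$$\kappa=\begin{cases}2\gamma-1+2\rho,&\rho\le(1-\gamma)/3,\\[2pt] \gamma-\dfrac{(1-\gamma-\rho)^2}{4\rho},&(1-\gamma)/3\le\rho\le1-\gamma,\\[6pt] \gamma,&\rho\ge1-\gamma.\end{cases}$$
*If $r=N^{-\delta}$ with $\delta\ge0$, put $\kappa=2\gamma-1-4\delta$.*

*When $\kappa<0$, we have $\mathcal R\to\pi^2/12$. When $\kappa>0$, both $\mathcal R$ and the maximum risk of $\hat\beta$ equal $N^{-4-\kappa}$ up to powers of $\log N$.*

*Proof.* In the first case, put $s^2=x\log N$ and $a(x)=\gamma-(\sqrt x-\sqrt\rho)_+^2$. Up to logarithms, $\mathcal I$ is $N$ to the power $\sup_x\min\{a(x),2a(x)+x-1\}$. The first entry is non-increasing, and the second peaks at $x=4\rho$. The supremum is therefore attained at the smaller of $4\rho$ and the root of $a(x)+x=1$, which gives $\kappa$. In the second case $\mathcal I\asymp p^2r^4/N$. Now apply Theorems 1 and 2. ∎

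We note three consequences.

- The CRB has the right order, up to logarithms, exactly when $\rho\ge1-\gamma$, that is, when $r\ge\log(N/p)$. Below this curve every estimator misses it by a power of $N$.
- Estimation becomes possible at $\rho=(1-\sqrt\gamma)^2$ for $\gamma\le1/4$, and at $\rho=1/2-\gamma$ for $1/4\le\gamma<1/2$. This is the detection boundary of [9]–[11]. Immediately above it, the error is already $o(N^{-2})$.
- For $\gamma>1/2$, an error of $o(N^{-2})$ is possible even when every energy tends to zero, provided $\delta<(2\gamma-1)/4$. For $(2\gamma-1)/4<\delta<(2\gamma-1)/2$, the total energy detects the signal because $\mu_1\gg\sqrt N$, yet no estimator improves asymptotically on a guess.

## IV. Conclusion

A common chirp rate can be estimated at the optimal rate, up to logarithms, without counting or locating the components. We have found that rate for arbitrary profiles of weak amplitudes, and the exact constant for bounded energies.

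The results concern random scenes in white Gaussian noise of known variance. The constants $m_0$ and $C_0$ are large and have not been optimized, and we make no claim about performance at small $N$. Dependent noise, and the exact constant for energies of order $\log N$, remain to be studied.

## Appendix A

### A. Notation

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on a fixed polynomial or degree, and on $r_0$ in Appendix C. Put $\lambda=\mu_1/N\le L$. The function $M$ is non-increasing, and $B$ increases to infinity.

Let $x_n=(n-\frac{N+1}2)/N$ and $q_n=x_n^2-N^{-1}\sum_lx_l^2$. The matrix $Q=\operatorname{diag}(q_n)$ has trace zero and norm at most $1/4$. Define
$$a_{u,t}=N^{-1/2}\big(e^{i(2\pi ux_n+tq_n)}\big)_{n\le N},\qquad a_u=a_{u,0}.$$
Inner products are linear in the first argument, and integrals in $u$ are over a period of length $N$. Since $\int a_{u,t}a_{u,t}^*du$ is the identity,
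$$\int|\langle v,a_{u,t}\rangle|^2du=\|v\|^2,\qquad\Big\|\int f(u)a_{u,t}du\Big\|^2\le\int|f|^2du.\tag{4}$$

The uniform frequencies and phases absorb the change of time origin. Thus the data vector has the law of
$$Y=e^{iN^2\beta^0Q}S+X,\qquad S=\sum_kz_ka_{u_k}.$$
The pairs $(z_k,u_k)$ are Poisson with intensity $\nu(dz)\,du/N$, where $\nu(dz)$ means that $|z|^2=r$ and $\arg z$ is uniform. With $W_t(u)=\langle Y,a_{u,t}\rangle$, we have $T[g](t)=\int g(|W_t(u)|^2)du$.

Let $k_t(u)=|\langle a_0,a_{u,t}\rangle|^2$. The symmetry $n\mapsto N+1-n$ gives
$$k_t(u)=N^{-2}\sum_{n,n'}\cos\big(2\pi u(x_n-x_{n'})\big)\cos\big(t(q_n-q_{n'})\big).\tag{5}$$
In particular, $k_t$ is even in $t$. By (4) and Cauchy–Schwarz, $\int k_t=1$ and $\int|\partial_t^2k_t|\le1$. With the summation of (3),
$$\int k_t^m\,du=N^{1-2m}\sum\cos(t\omega/N^2).\tag{6}$$
Hence $b_m=-\partial_t^2\int k_t^m\big|_{t=0}$, so $b_1=0$ and $0\le b_m\le m$.

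We use two classical Laguerre identities [13, Ch. 5]. For jointly circular standard Gaussians $\xi,\xi'$ with correlation $\varrho$,
$$E\Lambda_m(|\xi|^2)\Lambda_{m'}(|\xi'|^2)=\delta_{mm'}|\varrho|^{2m}.\tag{7}$$
Also,
$$\frac1{2\pi}\int e^{2\operatorname{Re}\bar zw-|z|^2}\,d(\arg z)=\sum_{m\ge0}\frac{|z|^{2m}}{m!}\Lambda_m(|w|^2).\tag{8}$$

Let $\mathcal H$ be the space of functions $f(w)=w\phi(|w|^2)$, with $\phi$ real and $\|f\|^2=E|f(\xi)|^2<\infty$. The functions $e_m(w)=w\Lambda_m'(|w|^2)$, $m\ge1$, form an orthogonal basis with $\|e_m\|^2=m$.

Put $\xi_u=\langle X,a_u\rangle$ and $\eta_u=\langle X,Qa_u\rangle$. These are independent for each $u$, so
$$G[f]=2\operatorname{Re}\int if(\xi_u)\bar\eta_u\,du$$
is continuous from $\mathcal H$ into the square-integrable random variables. Now $G[e_m]$ is $F_m'(0)$ computed from pure noise. By (7), under pure noise $F_m(t)$ and $F_{m'}(s)$ have covariance $\delta_{mm'}N\int k_{t-s}^m$. Differentiating, we obtain
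$$EG[e_m]G[e_{m'}]=\delta_{mm'}Nb_m,\qquad EG[f]^2\le N\|f-ae_1\|^2\quad(a\in\mathbb R).\tag{9}$$

### B. Proof of Theorem 1

The Fisher information $\mathcal F$ for $t$ is constant, by unitary invariance of the noise. At $t=0$ the score is
$$E\Big[2\operatorname{Re}\sum_kiz_k\bar\eta_{u_k}\,\Big|\,Y\Big].$$
The main step is to replace the sum over components by a function of the noise alone.

Let $\chi(z,w)\in[0,1]$ depend only on $|z|$ and $|w|$, and let $\zeta_u$ be either $\bar\eta_u$ or $a_u$. We claim that
$$E\Big[\sum_kz_k\chi(z_k,\xi_{u_k}+z_k)\zeta_{u_k}\Big|Y\Big]=E\Big[\int f_\chi(\xi_u)\zeta_u\,du\Big|Y\Big],\tag{10}$$
where
$$f_\chi(w)=\frac1N\int z\,\chi(z,w)e^{2\operatorname{Re}\bar zw-|z|^2}\nu(dz).$$

The Mecke formula [14, Thm. 4.1] states that $E\sum_{x\in\Pi}h(x,\Pi)=\int Eh(x,\Pi+\delta_x)\,\mu(dx)$ for a Poisson process $\Pi$ of intensity $\mu$. Apply it to the sum in (10) multiplied by a bounded test function $\phi(Y)$. The test function becomes $\phi(S+za_u+X)$. Now take $X+za_u$ as the Gaussian variable of integration. This restores $\phi(Y)$ and produces the exponential in $f_\chi$. It leaves $\eta_u$ unchanged, because $\langle a_u,Qa_u\rangle=0$. This proves (10).

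For $\chi=1$, differentiating (8) in $\bar w$ gives $f_\chi=N^{-1}\sum_m\mu_me_m/m!$. Jensen's inequality and (9) then give $\mathcal F\le\mathcal J_\infty$.

Next let $\tau$ be the least $s\ge0$ with $B(s)\ge1$, so that $M(\tau)\le\mathcal I$. Take $\chi=0$ when both $|z|>1$ and $|w|>\tau$, and $\chi=1$ otherwise. Split $f_\chi=f_0+f_1$ according to whether $|z|\le1$ or $|z|>1$.

*The term $f_0$.* Let $\lambda_0=N^{-1}\int_{r\le1}r\,d\nu$ and $v=\int_{r\le1}r^2d\nu\le\min\{M(0),N\}$. By (8),
$$N\|f_0-\lambda_0e_1\|^2\le\frac{v^2}N\sum_{m\ge2}\frac m{m!^2}\le\mathcal I.$$

*The term $f_1$.* We have $|f_1(w)|\le B(|w|)\mathbf 1\{|w|\le\tau\}$. For $s<\tau$ we have $M(s)B(s)\le\mathcal I$. Moreover $(\log B)'\le2\sqrt L$, so $(\log MB)'\le4\sqrt L-2s$. Therefore
$$N\|f_1\|^2\le\int_0^\tau2sM(s)B(s)\,ds\le\mathcal I\int_0^\infty2se^{-(s-2\sqrt L)_+^2}ds\le CL\mathcal I.$$

*The remaining sum.* Given $X$, the sum in (10) with $1-\chi$ in place of $\chi$ has mean $\int f_2(\xi_u)\zeta_udu$, where
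$$f_2(w)=\frac1N\int_{|z|>1}z\,\mathbf 1\{|w+z|>\tau\}\nu(dz)\in\mathcal H.$$
Let $\Xi$ be its deviation from that mean. By the Poisson variance formula, Cauchy–Schwarz and $p\le N$, both $E\|\Xi\|^2$ and $N\|f_2\|^2$ are at most
$$\int_{|z|>1}|z|^2\Pr(|\xi+z|>\tau)\,\nu(dz)\le M(\tau)\le\mathcal I.$$

With $f=f_0+f_1+f_2$, the score equals $E[G[f]+2\operatorname{Re}i\Xi\mid Y]$. By (9), $\mathcal F\le CL\mathcal I$.

For $\beta^0\in[0,\pi/2]$ we have $\big||\bar\beta|_\pi-\beta^0\big|\le|\bar\beta-\beta^0|_\pi$. The van Trees inequality [15] bounds the Bayes squared error below by the reciprocal of the sum of the data information and the prior information. The prior proportional to $\sin^22\beta$ on this interval has information 16. This proves the first assertion.

For the second, take $\zeta_u=a_u$. The same estimates and (4) give $E\|E[S-\lambda_0X|Y]\|^2\le CL\mathcal I$. Let $\mathsf P$ be the law of $Y$, and let $\mathsf Q$ be the law of white Gaussian noise of variance $1+\lambda_0$. Then
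$$\nabla\log\frac{d\mathsf P}{d\mathsf Q}=-2E[X|Y]+\frac{2Y}{1+\lambda_0}=\frac2{1+\lambda_0}E[S-\lambda_0X|Y].$$
The Gaussian logarithmic Sobolev inequality [16] yields
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{1+\lambda_0}4E\Big\|\nabla\log\frac{d\mathsf P}{d\mathsf Q}\Big\|^2\le CL\mathcal I.$$
By unitary invariance, this holds for every $\beta^0$ with the same $\mathsf Q$. If $L\mathcal I\to0$, Pinsker's inequality shows that every estimator has risk $\pi^2/12+o(1)$ on average over a uniform $\beta^0$. A uniform guess has risk $\pi^2/12$ at every $\beta^0$. ∎

## Appendix B

After demodulation we may take $\beta^0=0$ and $|t|\le\pi N^2/2$, with the grid $\mathcal T$ translated accordingly. Put $\theta=\min(1,t^2)$.

For each $u$, the variable $W_t(u)$ is a standard complex Gaussian plus an independent compound Poisson sum. The jumps have uniform phases, and their squared moduli are $rk_t(u')$ under the measure $\nu(dr)du'/N$.

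### A. Mean Sharpness Peaks at the True Rate

**Lemma 1.** *The inequality*
$$\int h(k_t)\,du\le(1-c\theta)\int h(k_0)\,du\tag{11}$$
*holds for $h(x)=x^m$, $m\ge2$, with $c$ depending on $m$. There is an absolute integer $d\ge2$ such that it also holds for $h(x)=(x-s)_+^d$, uniformly in $s\ge0$.*

The first statement is a quantitative form of the Hardy–Littlewood majorant property for even exponents.

*Proof.* Let $l$ be the largest integer in $[1,N/4]$ with $|t|l^2/N^2\le\pi/2$. Then $\sin^2(tl^2/N^2)\ge c\theta$. By (6),
$$\int(k_0^m-k_t^m)=2N^{1-2m}\sum\sin^2\frac{t\omega}{2N^2}.$$
By Cauchy–Schwarz, at least $cN^{2m-1}$ solutions have all entries at most $N/2$. From each, form three more by adding $l$ to $(n_1,n_1')$, to $(n_1,n_2')$, or doing both. The alternating sum of the four values of $\omega$ is $2l^2$. So their four squared sines sum to at least $\frac14\sin^2(tl^2/N^2)$. Each solution is used at most four times, and $\int k_0^m\le1$. This proves the first statement.

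Similarly, $1-\sqrt{k_t(u)}=\frac2N\sum_n\sin^2(\phi_n/2)$ for a quadratic sequence with $\phi_{n+2l}-2\phi_{n+l}+\phi_n=2tl^2/N^2$. The same argument gives an absolute $c_1\in(0,1)$ with
$$\sup_uk_t(u)\le1-c_1\theta.\tag{12}$$

Now let $h(x)=(x-s)_+^d$. For fixed $0<x<x'$, we have $h'(x)\le\epsilon_dh(x')$, where $\epsilon_d\to0$ as $d\to\infty$, uniformly in $s$. Also $k_0(u)\ge1-\pi^2u^2/3$ by (5).

If $|t|>1$, then (12) and $\int k_t=1$ give
$$\int h(k_t)\le h'(1-c_1)\le\epsilon_dh(1-c_1/2)\le C\epsilon_d\int h(k_0).$$
This proves (11) for large $d$.

Suppose $|t|\le1$, and put $K=\int_{|u|\le1/6}h(k_0)\ge h(0.99)/10$. For $|u|\le1/6$, the first cosine in (5) is at least $1/2$, so
$$k_0(u)-k_t(u)\ge\tfrac12(1-k_t(0))\ge c_1t^2/2.$$
By convexity, this interval contributes at least $c_1t^2K/2$ to $\int[h(k_0)-h(k_t)]$.

Outside the interval, $k_0\le0.92$, and $|k_t-k_0|\le1/32$ by (5). Since $\int|k_t-k_0|\le t^2$, the contribution from outside is at most $t^2h'(0.96)\le10\epsilon_dt^2K$ in absolute value. Likewise $\int h(k_0)\le(1+10\epsilon_d)K$. Taking $d$ large proves (11). ∎

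**Lemma 2.** *For $0\le j\le j_{\max}$,*
$$ET_j(0)-ET_j(t)\ge cL^{-5}\theta M(\sqrt j).$$

*Proof.* Let $g(x)=(x-j)_+^{m_0}$. Interpolate linearly from the jump measure of $W_t(0)$ to that of $W_0(0)$. Let $W$ be the resulting variable at any stage, and put $H_g(x)=Eg(|W+\sqrt x|^2)$. Differentiating the compound Poisson series shows that the derivative of $NEg(|W|^2)$ along this path is
$$\iint[H_g(rk_0(u))-H_g(rk_t(u))]\,du\,\nu(dr).\tag{13}$$
Since $\int k_t=\int k_0$, we may replace $H_g$ by $\tilde H(x)=H_g(x)-H_g(0)-xH_g'(0)$.

On functions of $x=|w|^2$, the operator $\partial_w\partial_{\bar w}$ acts as $\Delta g=(xg')'$. It commutes with translations, and $W$ is rotation invariant. Hence $\Delta H_g=H_{\Delta g}$, that is,
$$H_g'(x)=\int_0^1H_{\Delta g}(xv)\,dv.\tag{14}$$
The functions $\Delta^lg$ are continuous and nonnegative for $l\le d+1$. Iterating (14) shows that the same is true of $H_g^{(l)}$. By Taylor's formula, $\tilde H$ is therefore a nonnegative mixture of $x^2,\dots,x^d$ and the functions $(x-s)_+^d$. Lemma 1 bounds (13) below by
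$$c\theta\iint\tilde H(rk_0(u))\,du\,\nu(dr).$$

Two applications of (14) give
$$\tilde H(x)=x^2\int_0^1\!\!\int_0^1(1-v)(1-v')H_{\Delta^2g}(xvv')\,dv\,dv'.$$
We have $\Delta^2g\ge2g''\ge\mathbf 1\{x\ge j+1\}$, and the Poisson part of $W$ is symmetric. For $(1-1/L)^3r\le x\le r$, it follows that
$$H_{\Delta^2g}(x)\ge\tfrac12\Pr\big(\operatorname{Re}\xi\ge\sqrt{j+1}-\sqrt x\big)\ge cL^{-1/2}e^{-(\sqrt j-\sqrt r)_+^2}.$$
Here we used $\sqrt r-\sqrt x\le2L^{-1/2}$ and $j+1\le2L$.

Restrict each of $v$, $v'$ and $k_0(u)$ to $[1-1/L,1]$. The integrals over $v,v'$ contribute $cL^{-4}$, and the integral over $u$ contributes $cL^{-1/2}$. Thus (13) is at least $cL^{-5}\theta M(\sqrt j)$ along the whole path. ∎

### B. Fluctuations

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$, uniformly in $\nu$ and in any other parameters.

Let $\mathcal G$ be the convex set of data vectors for which $|\partial_t^lW_t(u)|\le L^2$ for all $u$, all $|t|\le\pi N^2$ and $0\le l\le3$. For $\|v\|\le1$, the Poisson exponential formula and (4) give
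$$E\exp\big(L^{-1/2}\operatorname{Re}\langle Y,v\rangle\big)\le\exp(1+\lambda/L)\le e^2.$$
So $|\langle Y,v\rangle|\le L^2/2$ w.o.p. Apply this to the coordinate vectors, and to $Q^la_{u,t}$ on a net of mesh $1/N$. Derivatives in $(u,t)$ are at most $C\|Y\|\le CL^2\sqrt N$. Therefore $Y\in\mathcal G$ w.o.p.

**Lemma 3.** *Let $\Phi$ be convex on $\mathcal G$, with $E\Phi(Y)^2\le N^C$. Suppose that w.o.p. it has at $Y$ a subgradient of norm at most $K$, where $K\ge1$ is non-random. Then $|\Phi(Y)-E\Phi(Y)|\le3L^3K$ w.o.p.*

*Proof.* We use Talagrand's convex distance inequality [17] in the following form. Let $E_1,E_2$ be events in a product probability space. Suppose each point of $E_2$ has nonnegative coordinate weights, of Euclidean norm at most one, for which its weighted Hamming distance from $E_1$ is at least $x$. Then $\Pr(E_1)\Pr(E_2)\le e^{-x^2/4}$.

Take as coordinates the $N$ noise samples and the Poisson configurations in the $N$ cells $u\in[l,l+1)$. Condition on all $|X(n)|$ and all cell counts being at most $L$. This event holds w.o.p. and preserves the product structure.

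Let $v$ be a subgradient at $Y\in\mathcal G$. For $Y'\in\mathcal G$, we have $\Phi(Y)-\Phi(Y')\le\operatorname{Re}\langle Y-Y',v\rangle$. A changed noise sample contributes at most $2L|v_n|$ to the right side. A changed cell contributes at most $2L^{3/2}\sup_{[l,l+1]}|\langle a_u,v\rangle|$. By (4) and the inequality
$$\sup_{[l,l+1]}|f|^2\le\int_l^{l+1}(2|f|^2+|f'|^2),$$
the squares of these weights sum to at most $CL^3\|v\|^2$.

Intersect the events $\{\Phi\le a\}$ and $\{\Phi\ge a+L^3K\}$ with the event in the hypothesis. Their conditional probabilities then have product at most $e^{-cL^3}$. Take first $a$, and then $a+L^3K$, to be a median. This shows that $\Phi$ is within $L^3K$ of its median w.o.p. The second moment bound transfers the conclusion to the mean. ∎

Put $U_j=1+\max_{\mathcal T}E\Theta_j$. Note that $U_j^2\le U_0^2\le CLN$.

**Lemma 4.** *W.o.p., for all $j\le j_{\max}$, all $t$ and $0\le l\le2$,*
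$$L^{-4}\le\hat U_j/U_j\le L^4,\qquad|\partial_t^l(T_j-ET_j)(t)|\le L^CU_j.$$
*For a fixed polynomial $g$, the second bound holds for $T[g]$ with right side $L^C\sqrt N$.*

*Proof.* By (4), $\Theta_j(t)$ is a convex, 1-Lipschitz function of $Y$. Lemma 3 and a union bound give the first claim.

Fix $t\in\mathcal T$. Write $\partial_t^lT_j=\int\phi(w(u))du$, where $w=(w_0,w_1,w_2)=(W_t,\partial_tW_t,\partial_t^2W_t)$. The function $\phi$ vanishes for $|w_0|^2<j$. On the polydisc of radius $L^2$, its first two derivatives are bounded by $L^C$. Define
$$\psi(w)=\Big(|w_0|^2+\frac{|w_1|^2+|w_2|^2}{2L^4}-j+1\Big)_+^3.$$
This function is convex, and its Hessian is at least $L^{-4}$ times the identity where $|w_0|^2\ge j$. So, for a suitable $C$, both $\phi+L^C\psi$ and $L^C\psi$ are convex on the polydisc. Both vanish there when $|w_0|^2\le j-2$.

Their integrals over $u$ are convex on $\mathcal G$. By (4), the gradients of these integrals have squared norm at most
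$$L^C\big|\{u:|W_t(u)|^2>j-2\}\big|\le4(j+1)L^C\Theta_j(t)^2,$$
which is at most $L^CU_j^2$ w.o.p. Apply Lemma 3 to both integrals and subtract.

A union bound covers $\mathcal T$. The grid has spacing $\pi/N$, and $|\partial_t^{l+1}(T_j-ET_j)|\le NL^C$ on $\mathcal G$, so the bound extends to all $t$. For a polynomial, use the same proof with $j=0$. ∎

The next lemma shows that clusters of nearby components do not inflate the noise scale.

**Lemma 5.** *If $j\le j_{\max}$ and $B(\sqrt j)\le L^{-2}$, then $U_j^2\le L^CNe^{-j}$.*

*Proof.* We may assume $j\ge5$. Put $\tau^2=j-4$ and $\varphi(x)=\tau^2-(\tau-x)_+^2$. This function is concave on $\mathbb R$. On $[0,\infty)$ it is subadditive and satisfies $0\le\varphi'\le2\tau$.

Let $W=W_t(u)$. Let $V$ be the sum of the moduli of its jumps that exceed $L^{-1/2}$ in modulus. Let $V'$ be the real part of the sum of the other jumps. These two variables are independent. The Gaussian tail bound and concavity give
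$$\Pr(\operatorname{Re}W>\tau)\le e^{-\tau^2}Ee^{\varphi(V+V')}\le e^{-\tau^2}Ee^{\varphi(V)}\sup_{0\le s\le2\tau}Ee^{sV'}.$$
Since $p\le N$, Cauchy–Schwarz gives $\lambda\le\sqrt{B(0)}\le1/L$. As $\tau^2\le L$, the supremum is at most $e^{C\tau^2\lambda}\le C$.

Next, $|\{u:rk_t(u)>1/L\}|\le r^2L^2$. By subadditivity and the Poisson exponential formula,
$$Ee^{\varphi(V)}\le\exp\Big(\frac{L^2}N\int r^2e^{\varphi(\sqrt r)}d\nu\Big)=e^{L^2B(\tau)}\le e.$$
The phase of $W$ is uniform and independent of $|W|$. Considering $|\arg W|\le(j-3)^{-1/2}$, we obtain
$$\Pr(|W|^2>j-3)\le\pi\sqrt j\,\Pr(\operatorname{Re}W>\tau)\le C\sqrt Le^{-j}.$$
Finally, $Y\in\mathcal G$ w.o.p., so $E\Theta_j(t)^2\le2L^4N\Pr(|W|^2>j-3)+1$. Since $Ne^{-j}\ge1/e$, the lemma follows. ∎

### C. Proof of Theorem 2

We first find an index $j$ with
$$M(\sqrt j)^2/U_j^2\ge L^{-C}\mathcal I.\tag{15}$$
If $B(0)>L^{-2}$, take $j=0$ and use $\mathcal I\le M(0)$.

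Otherwise, let $j^*\le j_{\max}$ be the largest integer with $B(\sqrt{j^*})\le L^{-2}$. We bound the supremum defining $\mathcal I$ in three cases.

- If $s^2<j^*+1$, then $M(s)B(s)\le eM(\sqrt j)B(\sqrt j)$ for $j=\lfloor s^2\rfloor$.
- If $s^2\ge j^*+1$ and $j^*<j_{\max}$, then $B(\sqrt{j^*})\ge e^{-1}L^{-2}$. Hence $M(s)\le eL^2M(\sqrt{j^*})B(\sqrt{j^*})$.
- If $s^2\ge j^*+1$ and $j^*=j_{\max}$, then $M(s)\le L^{-2}$. These values do not affect the supremum, because $\mathcal I\ge1$.

Thus $\mathcal I\le eL^2M(\sqrt j)^2/(Ne^{-j})$ for some $j\le j^*$, and Lemma 5 gives (15).

Work on the event of Lemma 4. For every $j$, the increment of $T_j-ET_j$ between $s$ and $t$ is at most $L^CU_j\min(1,|s-t|)$. Let $t_0$ be the grid point nearest to zero. By Lemma 2, every $ET_j$ is maximized at zero, so
$$ET_j(s)-ET_j(t_0)\le ET_j(0)-ET_j(t_0)\le L^CNt_0^2\le L^C|t_0|.$$
Other grid points are at distance at least $2|t_0|$ from $t_0$. It follows that $\Gamma(\hat t)\le\Gamma(t_0)\le L^C$. Since $|t_0|\le|\hat t|$, we conclude for every $j$ that
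$$ET_j(0)-ET_j(\hat t)\le L^CU_j\min(1,|\hat t|).$$
Lemma 2 and (15) now give $\min(1,|\hat t|)\le L^C\mathcal I^{-1/2}$. For $C_0$ large, the right side is less than one. Hence
$$|\hat t|\le L^C\mathcal I^{-1/2}\quad\text{w.o.p.}\tag{16}$$
The exceptional event contributes negligibly to the risk, because $|\hat t|\le\pi N^2$ and $\mathcal I\le N^3$. ∎

## Appendix C

We prove Theorem 3. Take $\beta^0=0$ and $L=\log N$. Here $\lambda\to0$ and $\mu_2\le r_0\lambda N$, so $\mathcal I\ge\mu_2^2/N$. By (16), $|\hat t|\le L^C\sqrt N/\mu_2$ w.o.p. Letting $t\to0$ in the proof of Lemma 1 shows that $b_m\ge c$ for each fixed $m\ge2$. In particular, $\mathcal J_D\asymp\mu_2^2/N$.

### A. Curvature

Let $V_t$ be the signal part of $W_t(0)$. By (7) and (8), $EF_m(t)=NE|V_t|^{2m}/m!$. The Poisson exponential formula gives
$$\sum_{m\ge0}\frac{x^mE|V_t|^{2m}}{m!^2}=\exp\Big(\sum_{l\ge1}\frac{x^l\kappa_l(t)}{l!^2}\Big),\qquad\kappa_l(t)=\frac{\mu_l}N\int k_t^l.$$
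So $E|V_t|^{2m}$ equals $\kappa_m$ plus multiples of products of two or more $\kappa_l$. The function $\kappa_1=\lambda$ is constant. For $l\ge2$, formula (6) shows that $\kappa_l$ is even, and that it and its first three derivatives are $O(\mu_2/N)$. Therefore
$$EF_m'(0)=0,\qquad EF_m''(0)=-\frac{b_m\mu_m}{m!}+O(\lambda\mu_2),\qquad EF_m'''(t)=O(\mu_2).$$
By Lemma 4, w.o.p. $F_m''(t)=EF_m''(0)+O(L^C\sqrt N)$ for all $|t|\le|\hat t|$. It follows that, w.o.p.,
$$F_m''(\hat t)=-\frac{b_m\mu_m}{m!}+o(\mu_2),\qquad F_m'(\hat t)=F_m'(0)+\hat tF_m''(\hat t)+o(\sqrt N).\tag{17}$$

### B. Slope

Write $F_m'(0)=\Phi(Y)$, where
$$\Phi(y)=\int\phi\big(\langle y,a_u\rangle,\langle y,Qa_u\rangle\big)du$$
and $\phi$ is a fixed polynomial in the real and imaginary parts. Then $\Phi(X)=G[e_m]$, and $\Phi(Y)-\Phi(X)$ has mean zero. The Gaussian and Poisson Poincaré inequalities [14], [16] bound its variance by
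$$E\|\nabla\Phi(Y)-\nabla\Phi(X)\|^2+\frac1N\iint E\big(\Phi(Y+za_u)-\Phi(Y)\big)^2\nu(dz)\,du.$$

Every positive even moment of $|\langle S,a_u\rangle|$ and $|\langle S,Qa_u\rangle|$ is $O(\lambda)$, by the expansion used above. So the first term is $O(\lambda N)$, by (4).

In the second term, expand in $z$. By (4), the linear part contributes at most $\lambda E\|\nabla\Phi(Y)\|^2=O(\lambda N)$. By (4) and Minkowski's inequality, the remainder has root mean square $O(|z|^2)$. It therefore contributes $O(\mu_2)=O(\lambda N)$. Thus
$$E\big(F_m'(0)-G[e_m]\big)^2=o(N).\tag{18}$$

### C. Normality and Efficiency

Substitute (17) and (18) into the definition of $\tilde t$, reducing modulo $\pi N^2$ on the exceptional event. We find that $\sqrt{\mathcal J_D}\,\tilde t-Z\to0$ in mean square, where
$$Z=\frac1{N\sqrt{\mathcal J_D}}\sum_{m=2}^D\frac{\mu_m}{m!}G[e_m].$$
The variable $Z$ has mean zero, and it has variance one by (9). All estimates are uniform in the translate of the grid, and hence in $\beta^0$.

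For such a function of white Gaussian noise, Chatterjee's second-order Poincaré inequality [18, Thm. 2.2] states that
$$d_{TV}\big(Z,\mathcal N(0,1)\big)\le C\big(E\|\nabla Z\|^4\big)^{1/4}\big(E\|\nabla^2Z\|_{\rm op}^4\big)^{1/4}.$$
Here $Z=N^{-1/2}\int\phi(\xi_u,\eta_u)du$ for a polynomial $\phi$ of fixed degree with bounded coefficients. By (4), the gradient factor is $O(1)$, and
$$\|\nabla^2Z\|_{\rm op}\le CN^{-1/2}\sup_u\|\nabla^2\phi(\xi_u,\eta_u)\|.$$
Since also $X\in\mathcal G$ w.o.p., the Hessian factor is $O(L^CN^{-1/2})$. This proves asymptotic normality.

Next, $b_m\le m$ and $\mu_m\le r_0^{m-2}\mu_2$ give
$$0\le\frac{\mathcal J_\infty}{\mathcal J_D}-1\le C\sum_{m>D}\frac{m\,r_0^{2m-4}}{m!^2},$$
with $C$ absolute. Letting $N\to\infty$ and then $D\to\infty$, and comparing with Theorem 1, yields $\mathcal R\sim1/(N^4\mathcal J_\infty)$.

If the energies tend to zero, the same bound gives $\mathcal J_\infty\sim\mathcal J_2$. To evaluate $b_2$, write $n_1'=n_1+h$, $n_2'=n_1+h'$ and $n_2=n_1+h+h'$. Then $\omega=2hh'$, and
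$$b_2\to\iint4x^2y^2(1-|x|-|y|)_+\,dx\,dy=\frac4{315}.$$
Hence $\mathcal J_2\sim\mu_2^2/(315N)$, which completes the proof. ∎
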